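# Pareto-Improving Collusion in Multi-Sided Logit Markets with an Outside Option

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a cartel of platforms can leave all sides of a market better off than symmetric price competition does. We use the model of Chica, Guo and Lerman, with $N$ symmetric platforms, logit demand, linear externalities and an outside option, and allow any number of sides. With two sides the answer is no, for cross-side externalities of any sign and size. This assumes their bound on within-side externalities and equilibria that withstand deviations however users coordinate. With three sides the answer is yes. For every $N\ge2$ we construct a market with a unique symmetric Nash equilibrium in which the cartel lowers all three prices and raises participation and consumer surplus on all three sides. Finally, under a matrix condition that makes the users' response to prices unique, a Pareto-improving cartel must serve more than 99% of some side. Under this condition, the supremum of the outside share that it can leave on its best-covered side is asymptotic to $1/(16c_0N^2)$, for an explicit constant $c_0\approx15.85$.

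## 1 Introduction

Many platforms charge separate prices to more than two groups. A delivery app deals with diners, restaurants and couriers, and a video service with viewers, creators and advertisers. These groups do not always welcome each other. Advertisers value viewers, for example, while viewers may resent advertisers. A restriction of competition that harms one group can therefore help another, and antitrust authorities must decide how to weigh the two effects.

We study a prior question: must any group be harmed at all? We consider a pure price cartel, which saves no costs, closes no platform and pools no networks. Chica, Guo and Lerman (2025), henceforth CGL, provide a suitable model. Their outside option makes the cartel's problem well posed, and their externality matrix allows arbitrary signs. They show that collusion raises both prices and lowers participation on both sides when the cross-side externalities are sufficiently small. We allow large externalities and any number of sides, and obtain three results on symmetric equilibria.

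First, with two sides collusion is never a Pareto improvement. We keep the bound of CGL on within-side externalities and place no restriction on cross-side externalities. If users can respond to a price deviation in several ways, we require the deviation to be unprofitable under each response that treats the rivals equally.

Second, this impossibility fails with three sides. For every number of platforms there is a market in which the cartel charges less on every side, serves more users on every side and earns more. No coordination failure is involved. The users' response to any prices, the cartel's optimum and the symmetric Nash equilibrium are all unique.

Third, the outside option limits when this can happen. We consider *regular* markets, defined by a matrix inequality that guarantees a unique user response. In these markets a Pareto-improving cartel must cover all but a fraction $O(N^{-2})$ of some side, whatever the number of sides. We give an explicit bound for every $N$ and prove that it is asymptotically exact, including the constant.

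**Related Literature.** The model descends from Rochet and Tirole (2003), Armstrong (2006) and Tan and Zhou (2021). Like Weyl (2010), Tan and Zhou, and CGL, we describe a platform's choice through market shares. The closest result is Proposition 4.11 of CGL, described above. CGL check a local second-order condition for equilibrium. Our examples have large externalities, so we rule out all deviations through an exact identity for the deviator's gain.

It is known that less competition can help some users. Dewenter, Haucap and Wenzel (2011) find in a newspaper duopoly that full collusion can lower copy prices. They also find that collusion on advertising alone can benefit both readers and advertisers. Lefouili and Pinho (2020) show that one-sided collusion can benefit the collusive side and harm the other. In these partial cartels, competition on one side remains. Our cartel sets every price.

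In the merger literature, Chandra and Collard-Wexler (2009) show that a newspaper merger need not raise either price, in a model where readers differ in their value to advertisers. Correia-da-Silva et al. (2019) find that a Cournot merger can benefit both sides by creating larger networks. Baranes, Cortade and Cosnita-Langlais (2019) find that Pareto-improving mergers require synergies in a two-sided circle model with four platforms. Anderson and Peitz (2020) study "see-saws", in which one side's gain is the other's loss, and Peitz and Sato (2024) study asymmetric logit platforms. We know of no earlier result that separates two sides from three, or that ties Pareto-improving collusion to market coverage.

**Organization of the Article:** Section 2 states the model and Section 3 derives the equilibrium conditions. Section 4 compares two sides with three, and Section 5 gives the coverage threshold. Sections 6 and 7 discuss the results and conclude. Proofs are in Appendix A.

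## 2 The Multi-Sided Model with an Outside Option

There are $N\ge2$ platforms with zero costs and $m$ sides, each with a unit mass of users. Platform $i$ charges $p^i\in\mathbb R^m$ and has market shares $x^i$. A user on side $k$ obtains $\varepsilon_k^i-p_k^i+(\Phi x^i)_k$ from platform $i$ and $\varepsilon_k^0+u_k^0$ from the outside option. Here $\Phi=(\phi_{kl})$ is a real $m\times m$ matrix, and the $\varepsilon^i_k$ are i.i.d. Gumbel with scale $\beta_k>0$. The model of CGL is the case $m=2$.

Products, quotients, inequalities and functions of vectors are taken componentwise, a dot denotes the inner product, and $\beta=\operatorname{diag}(\beta_k)$. We set
$$n=N-1,\qquad \theta=n/N,\qquad A=-\Phi/N,\qquad \Gamma=A+A^T,\qquad v_k=\beta_k\log N-u_k^0 .$$

(i) **Stage 2 (users' choices).** Let $X^i=Nx^i$, and let $y=1-\sum_{i=1}^Nx^i$ be the vector of outside shares. By the logit formula, positive shares form a *user equilibrium* exactly when
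$$p^i=v-AX^i-\beta\log(X^i/y),\qquad i=1,\dots,N.\tag{1}$$
A *symmetric outcome* has $X^i=X\in(0,1)^m$ for all $i$. Then $X$ is market participation and $y=1-X$. The common price $p(X)$ is given by (1), and total profit is $\Pi(X)=X\cdot p(X)$.

(ii) **Stage 1 (platforms' choices).** A *collusive equilibrium* (CE) is a maximizer $X^C$ of $\Pi$.

A *deviation* from a symmetric outcome $X$ consists of a price $p^1$ and a user equilibrium at the prices $(p^1,p(X),\dots,p(X))$ in which the $n$ rivals have equal shares. We call $X$ a *symmetric competitive Nash equilibrium* (symmetric CNE) if no deviation gives platform 1 more than $\Pi(X)/N$. When user equilibria are unique, rivals necessarily have equal shares, and this is the usual Nash equilibrium in prices.

At a symmetric outcome, a user on side $k$ obtains
$$u_k^0+\max\Big\{\varepsilon_k^0,\ \beta_kz_k+\max_{i\ge1}\varepsilon_k^i\Big\},\qquad z_k=\log\frac{X_k}{N(1-X_k)},$$
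where $z_k$ is the normalized net deterministic utility of CGL. Every user's utility is thus nondecreasing in $X_k$, and consumer surplus (expected utility) is strictly increasing in $X_k$. Accordingly, a CE $X^C$ is a *Pareto improvement* on a symmetric CNE $X$ if $X^C\ge X$ and $X^C\neq X$.

We call the market *regular* if
$$4\beta-\Phi-\Phi^T\ \text{ is positive semidefinite.}\tag{2}$$
This bounds net positive network effects. It allows congestion of any strength and does not restrict $\Phi-\Phi^T$.

## 3 Equilibrium

### Stage 2: Users

The following proposition adapts the monotonicity argument for stable population games (see Hofbauer and Sandholm, 2007).

**Proposition 3.1 (Regular markets).** *In a regular market, every price profile has exactly one user equilibrium, and there is exactly one CE.*

### Stage 1: Platforms

For $X\in(0,1)$ and $\mu\in\mathbb R$, define
$$M(X)=\log\frac X{1-X}+\frac1{1-X},\qquad q(X,\mu)=\frac{X-\mu}{N(1-X)},\qquad f(X,\mu)=nq(X,\mu)-\frac\mu X .$$
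Note that $M'(X)=1/(X(1-X)^2)\ge27/4$. Since $\nabla\Pi=v-\Gamma X-\beta M(X)$, every CE satisfies
$$v=\Gamma X^C+\beta M(X^C).\tag{3}$$

After a deviation from $X$, write the scaled shares of the deviator as $X+\xi$, those of each rival as $X+\eta=bX$, and the outside shares as $ay$. Positive vectors of this form come from a deviation if and only if
$$\xi=-n\eta-Ny(a-1),\qquad \beta\log(a/b)=A\eta .\tag{4}$$
The first equation says that shares sum to one, and the second that the rivals' prices are unchanged.

We use the nonnegative functions
$$\psi(t)=t-1-\log t,\qquad \kappa(t)=t\log t-t+1,\qquad \chi(t)=\psi(t)+\kappa(t)=(t-1)\log t .$$

**Proposition 3.2 (The gain from a deviation).** *Let $X$ be a symmetric outcome and define $\mu\in\mathbb R^m$ by $p(X)=A^TX+\beta(1+q(X,\mu))$. The profit $\pi^1$ from any deviation satisfies*
$$N\pi^1-\Pi(X)=(A^T\mu-\beta f)\cdot\eta-\xi^TA\xi-n\,\eta^TA\eta-\sum_k\beta_k\ell_k,\tag{5}$$
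*where $f=f(X,\mu)$ and*
$$\ell=Ny\chi(a)+nX\chi(b)+(X-\mu)\psi(a)+\mu\psi(b)+X\kappa(1+\xi/X).\tag{6}$$
*In particular, every symmetric CNE satisfies*
$$v=\Gamma X+\beta\big(1+\log(X/y)+q(X,\mu)\big),\qquad A^T\mu=\beta f(X,\mu).\tag{7}$$

To compare a solution of (7) with a CE, put
$$\delta=X^C-X,\qquad D=M(X^C)-M(X),\qquad w=\frac{\theta X+\mu/N}{y},\qquad r=-w-D.\tag{8}$$
We have $1+q=1/y-w$. Hence (3), (7) and the definition of $f$ give
$$\Gamma\delta=\beta r,\qquad r+f=-D-\frac{\mu}{Xy}.\tag{9}$$

The *wedge* $\beta_kw_k$ is the amount by which a competing platform undercuts the cartel's pricing rule, $A^TX+\beta(1/y)$, at the same participation. Without externalities it is positive. It can be negative when users whom a platform turns away damage the rivals that they join.

## 4 Competition and Collusion with Two and Three Sides

### Two Sides

**Proposition 4.1 (No Pareto improvement with two sides).** *Let $m=2$ and $\phi_{kk}\le N\beta_k$ for $k=1,2$. For any $\phi_{12}$, $\phi_{21}$ and $u^0$, no CE is a Pareto improvement on a symmetric CNE. Thus, unless the two outcomes coincide, collusion strictly lowers participation and consumer surplus on some side.*

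The hypothesis is weaker than the standing condition (19) of CGL, which reads $\phi_{kk}<N^2\beta_k/(2N-2)$. It also follows from regularity.

When the two cross-side externalities have the same sign, the proof is short. The substantial case has opposite signs, as with advertisers and viewers. Competitors may then overcharge advertisers in order to burden their rivals, and a cartel would admit more of them. It would also want more viewers only if advertisers value viewers highly. But then a rival that loses viewers quickly loses advertisers too, which weakens the original motive to overcharge.

### Three Sides

A third side can offset this feedback.

**Proposition 4.2 (A cartel that benefits every side).** *For every $N\ge2$ there is a three-sided market, with $\Phi+\Phi^T$ negative semidefinite, that has exactly one symmetric CNE $X$ and exactly one CE $X^C$, and*
$$X_k^C>X_k\quad\text{and}\quad p_k(X^C)<p_k(X)\quad\text{for }k=1,2,3,\qquad \Pi(X^C)>\Pi(X).$$

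In the construction, side 1 has a negative wedge, side 2 is almost fully covered, and side 3 has very heterogeneous tastes. The market is regular, so user equilibria are unique.

The restriction of the cartel to common prices plays no role here. Since $\Phi+\Phi^T$ is negative semidefinite and $x\log(x/y)$ is jointly convex, joint profit is a concave symmetric function of $(x^1,\dots,x^N)$. The CE therefore also maximizes it over asymmetric prices.

## 5 The Effect of the Outside Option on Pareto-Improving Collusion

An almost fully covered side cannot be avoided. Let $\omega_N$ be the supremum of $\min_k(1-X_k^C)$ over all regular markets with $N$ platforms, and any number of sides, whose CE is a Pareto improvement on some symmetric CNE. Define
$$c_0=\min_{0<X<X'<1}\frac{(1-X)\big(M(X')-M(X)\big)+X}{X(X'-X)} .\tag{10}$$
Lemma A.2 shows that the minimum exists and exceeds 15. Numerically $c_0\approx15.85$, but no proof uses this value.

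**Proposition 5.1 (The coverage threshold).**

*(i) For every $N\ge2$,*
$$0<\omega_N\le\frac{N}{(N-1)\,c_0\left(\sqrt{N-1/2}+\sqrt{N-3/2}\right)^4}<\frac1{100}.\tag{11}$$

*(ii) As $N\to\infty$, $N^2\omega_N\to1/(16c_0)$. The limit is the same if the supremum is restricted to three-sided markets with all the properties in Proposition 4.2.*

The reason is as follows. In a regular market, the cartel cannot expand every side merely because wedges are negative. Some side must be expanded against a positive wedge, because it has become more valuable to the others. This is possible only if that side's participation responds very weakly to its value. Under logit demand, that requires few of its users to remain outside.

## 6 Economic and Policy Discussion

**The number of priced groups matters.** Under the assumptions of Proposition 4.1, evidence that one side gained from a cartel is evidence that the other side lost. Proposition 4.2 shows that this inference fails once a third group is priced separately.

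**Coverage provides a test.** In a regular market, Proposition 5.1 requires only the participation rates under collusion. If a two-platform cartel serves at most 99% of each side and changes the outcome at all, then some side has lost. With three platforms the same holds up to 99.8%.

**The examples are special.** Their sides differ greatly in heterogeneity, the gains on some sides are small, and prices may be negative, as CGL allow. They show that universal gains are possible. They do not suggest that such gains are common.

## 7 Conclusions

For symmetric equilibria of regular logit markets, we found that:

1. Collusion is never a Pareto improvement with two sides.
2. With three sides it can lower every price and benefit every side.
3. A Pareto improvement requires an outside share of at most $(1+o(1))/(16c_0N^2)$ on some side, and this constant is optimal.

We have not determined $\omega_N$ exactly for fixed $N$. Asymmetric equilibria, other taste distributions and multi-homing also remain open.

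## A Appendix

We prove Propositions 3.1, 3.2 and 4.1, then Proposition 4.2 (after Lemma A.1), and finally Proposition 5.1 (after Lemma A.2).

**Proof of Proposition 3.1.** A user equilibrium exists by Brouwer's theorem. Let $x$ and $\tilde x$ be two at the same prices. Write $x^0=y$, and let $\Delta$ denote differences between them. Take differences in (1), multiply by $\Delta x^i$ and sum over $i$. By (2),
$$\sum_k\beta_k\sum_{i=0}^N\Delta x_k^i\,\Delta\log x_k^i=\sum_{i=1}^N(\Delta x^i)^T\Phi\,\Delta x^i\le2\sum_k\beta_k\sum_{i=0}^N(\Delta x_k^i)^2 .$$
The logarithmic mean is at most the arithmetic mean. Together with Cauchy–Schwarz and $\sum_{i=0}^N\Delta x_k^i=0$, this gives
$$\sum_i\Delta x_k^i\,\Delta\log x_k^i\ge\sum_i\frac{2(\Delta x_k^i)^2}{x_k^i+\tilde x_k^i}\ge\Big(\sum_i|\Delta x_k^i|\Big)^2\ge2\sum_i(\Delta x_k^i)^2 .$$
The first inequality is strict unless $\Delta x_k=0$. Hence $x=\tilde x$.

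By (2) and $M'\ge27/4$, the function $\Pi$ is strictly concave. It tends to $-\infty$ as $X_k\to1$, and it extends continuously to $X_k=0$ with inward slope $+\infty$. It therefore has a unique maximizer in $(0,1)^m$. ∎

**Proof of Proposition 3.2.** By (1), $p^1=p(X)-A\xi-\beta\log(1+\xi/X)+\beta\log a$. Multiplying by $X+\xi$ gives
$$N\pi^1-\Pi(X)=\xi\cdot\beta q+(X+\xi)\cdot\beta\log a-\xi^TA\xi-\sum_k\beta_kX_k\kappa(1+\xi_k/X_k).$$
Since $nq=f+\mu/X$, the second equation of (4) yields
$$n\eta\cdot\beta q=(\beta f-A^T\mu)\cdot\eta+\mu\cdot\beta\big(\log a+\psi(b)\big).$$
Using the first equation of (4) and $Nyq=X-\mu$, we obtain
$$\xi\cdot\beta q+X\cdot\beta\log a=(A^T\mu-\beta f)\cdot\eta-(X-\mu)\cdot\beta\psi(a)-\mu\cdot\beta\psi(b).$$
Also by (4),
$$\xi\cdot\beta\log a=-Ny\cdot\beta\chi(a)-nX\cdot\beta\chi(b)-n\,\eta^TA\eta .$$
These identities prove (5).

Every small $\eta$ defines a deviation through (4), and all terms of (5) after the first are then $O(|\eta|^2)$. So $A^T\mu=\beta f$ at a symmetric CNE. The first equation of (7) restates the definition of $\mu$. ∎

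**Proof of Proposition 4.1.** Suppose that $\delta\ge0$ and $\delta\ne0$. Let $l$ denote the side other than $k$, and put
$$s=A_{12}+A_{21},\qquad g_k=\frac{\theta\beta_kX_k}{y_k}>0,\qquad U_k=\beta_k\log\frac{y_k}{y_k-\delta_k}\ge\frac{\beta_k\delta_k}{y_k}.$$
By hypothesis $A_{kk}\ge-\beta_k$, so $B_k:=A_{kk}+\beta_k/X_k+\theta\beta_k/y_k>0$. The second equation of (7) reads
$$B_k\mu_k+A_{lk}\mu_l=g_k .\tag{12}$$
Since $M'(X)\ge4/(1-X)\ge2+2/(1-X)$, we have $\beta_kD_k+2A_{kk}\delta_k\ge2U_k$. Hence (9) gives
$$2U_k+s\delta_l\le-\beta_kw_k=-g_k-\frac{\beta_k\mu_k}{Ny_k}.\tag{13}$$

Consider a deviation to the cartel's shares, $\xi=\delta$. Then $ay=y-\delta+\theta(\delta-\eta)$, and the deviator's price is $p(X^C)+\beta\log\big(ay/(y-\delta)\big)$. If
$$\eta\le\delta\quad\text{and}\quad\eta\ne\delta,\tag{14}$$
the deviator earns more than $\Pi(X^C)/N\ge\Pi(X)/N$, which is impossible.

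For $\xi=\delta$, the ratios $a_k$ and $b_k$ are functions of $\eta_k$, and (4) becomes
$$V_k(\eta_k):=\beta_k\log(b_k/a_k)+A_{kk}\eta_k=-A_{kl}\eta_l .$$
On the bounded interval where $a_k,b_k>0$, we have $\theta b_kX_k+a_ky_k<1$, so
$$V_k'=\beta_k\theta\Big(\frac1{\theta b_kX_k}+\frac1{a_ky_k}\Big)+A_{kk}\ge(4\theta-1)\beta_k>0 .$$
Thus $V_k$ is an increasing bijection onto $\mathbb R$. Moreover $0\le V_k(0)\le U_k$, with $V_k(0)>0$ if $\delta_k>0$. The map $T_k(\eta)=V_k^{-1}(-A_{kl}\eta_l)$ is continuous and bounded, so it has a fixed point. Every fixed point is a deviation.

*Case (i): $A_{12},A_{21}\ge0$.* By (13), both $\mu_k$ are negative. This contradicts (12).

*Case (ii): $A_{12},A_{21}\le0$.* Here the usual monotonicity argument for complementarities applies (cf. Vives, 1990). The map $T$ sends $[-X_1,0]\times[-X_2,0]$ into itself, so it has a fixed point there. This point satisfies (14).

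*Case (iii): $A_{21}>0>A_{12}$,* after relabeling. By (12),
$$\mu_2=\frac{B_1g_2-A_{12}g_1}{B_1B_2-A_{12}A_{21}}>0,\qquad |A_{12}|\mu_1=B_2\mu_2-g_2>-g_2 .$$
Inequality (13) for $k=2$ gives $s\delta_1<-g_2$. So $\delta_1>0$ and $A_{12}<s<0$. It follows that $|A_{12}|\delta_1>g_2$, and hence $\mu_1>-\delta_1$. The right side of (13) for $k=1$ is then less than $U_1$, which gives
$$|A_{12}|\delta_2\ge|s|\delta_2>U_1 .$$

Let $\eta$ be a fixed point of $T$. If $\eta_1\ge0$, then $|A_{12}|\eta_2=V_1(\eta_1)>0$. This gives $0<V_2(\eta_2)=-A_{21}\eta_1\le0$, which is absurd. Hence $\eta_1<0$, and
$$|A_{12}|\eta_2<V_1(0)\le U_1<|A_{12}|\delta_2 .$$
Again (14) holds. ∎

**Preliminary result for the proof of Proposition 4.2.** We choose the two outcomes first and then build a market around them.

A *seed* consists of numbers $X_k\in(0,1)$, $\delta_k\in(0,y_k)$ and $\mu_k<0$ for $k=1,2$. It determines $f_k>0$ and, through (8), $D_k$ and $r_k$. Set
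$$S_k=\mu_k(r_k+f_k)=-\mu_kD_k-\frac{\mu_k^2}{X_ky_k},\qquad \lambda=\frac{|\mu_1|}{2\delta_1},\qquad \Lambda=2\lambda(\lambda+1).$$
We regard $\ell_1$ as a function of $(a,b)$, with $\xi=-nX_1(b-1)-Ny_1(a-1)$. A pair is *admissible* if $a,b>0$ and $\xi>-X_1$. We will use the inequality
$$\psi(b)-\psi(a)\le\max\{0,\log(a/b)\}\qquad(a>0,\ 0<b<1).\tag{15}$$
For $a\le b$ it holds because $\psi$ decreases on $(0,1)$. For $a>b$ it holds because the left side equals $b-a+\log(a/b)$.

**Lemma A.1 (From a seed to a market).** *Suppose that a seed and a number $F_0>0$ satisfy:*

- *(a) $r_1>0$, $\ \mu_2\ge-nX_2$, and $r_1\delta_1S_2>|S_1||r_2|\delta_2$;*
- *(b) $\ell_1\ge0$ at every admissible pair with $b\ge1$ or $\log(a/b)\le F_0$;*
- *(c) $F_1:=\dfrac{(|S_1|+\Lambda r_1\delta_1)(X_2+Ny_2)}{n\mu_1\mu_2}<F_0$.*

*Then for every small $h>0$ there is a market with all the properties in Proposition 4.2, in which $X=(X_1,X_2,\tfrac12)$ and $X^C=X+(\delta_1,\delta_2,h^2)$.*

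**Proof.** The seed and $N$ are fixed, and limits refer to $h\to0$. By (a), $w_2\ge0$, so $r_2<0$. Also $S_2>0$. Finally $S_1<0$, since $r_1+f_1>0$.

*Step (i): The market.* Put $X_3=\frac12$, $\delta_3=h^2$, $\mu_3=h$ and $\beta_1=1$. Then $r_3=-\theta+O(h)$, $f_3=\theta+O(h)$ and $S_3=O(h^2)$. Write $R=\beta r$, and choose $\beta_2,\beta_3$ to solve
$$\sum_k\beta_kS_k=\Lambda\,R\cdot\delta,\qquad \mu\cdot\beta f=2\lambda^2R\cdot\delta .\tag{16}$$
This system is linear in $(\beta_2,h\beta_3)$ and converges to a nonsingular triangular system. Its solution satisfies
$$\beta_2\to\frac{|S_1|+\Lambda r_1\delta_1}{S_2+\Lambda|r_2|\delta_2}>0,\qquad R\cdot\delta\to\frac{r_1\delta_1S_2-|S_1||r_2|\delta_2}{S_2+\Lambda|r_2|\delta_2}>0 .\tag{17}$$
Moreover $\theta h\beta_3=2\lambda^2R\cdot\delta-f_1\mu_1-\beta_2f_2\mu_2+o(1)$, which has a positive limit. Subtracting the equations in (16) gives $R\cdot\mu=2\lambda R\cdot\delta$.

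With $e_1=(1,0,0)^T$, define
$$\tau=\frac1{2R\cdot\delta},\qquad j=\frac{\beta f-\lambda R}{\mu_1},\qquad A=\tau RR^T+e_1j^T-je_1^T .$$
Then $\Gamma=2\tau RR^T$ is positive semidefinite and $\Gamma\delta=\beta r$. Also $j\cdot\mu=0$, so $A^T\mu=\lambda R+\mu_1j=\beta f$.

Set $\Phi=-NA$, and choose $u^0$ so that (3) holds at $X^C=X+\delta$. By strict concavity, $X^C$ is the unique CE and $\Pi(X^C)>\Pi(X)$. The equation $\Gamma\delta=\beta r$ shows that $(X,\mu)$ solves (7).

*Step (ii): All prices fall.* We have $p(X^C)-p(X)=-A\delta-\beta(z^C-z)$. By the choice of $\lambda$,
$$A\delta=\frac{\delta_1}{|\mu_1|}\beta f+(j\cdot\delta)e_1 .$$
Its second and third entries are positive, so those two prices fall.

For $k=2,3$ we have $f_k<|r_k|$, by $S_2>0$ and by (9) respectively. Since $R\cdot\delta>0$ and $r_1<|\mu_1|/y_1$,
$$(A\delta)_1=\frac{\lambda R\cdot\delta-\sum_{k\ge2}\beta_kf_k\delta_k}{|\mu_1|}>-\frac{r_1\delta_1}{|\mu_1|}>-\frac{\delta_1}{y_1}>-(z_1^C-z_1).$$
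So the first price falls as well.

*Step (iii): No deviation is profitable.* Put $t=\beta(r+f)/\mu_1$ and $\gamma=(\lambda+1)/(\tau\mu_1)$, so that $j=t-\tau\gamma R$. Then
$$A=\tau cd^T+L,\qquad c=R-\gamma e_1,\quad d=R+\gamma e_1,\quad L=\tau\gamma^2e_1e_1^T+e_1t^T-te_1^T .\tag{18}$$
The matrix $L$ and the first two entries of $c$ and $d$ stay bounded, while $c_3=d_3=\beta_3r_3$.

Since $\Gamma$ is positive semidefinite, by (5) it suffices to show that $\sum_k\beta_k\ell_k\ge0$ for every deviation. From $\chi\ge\psi$ and $-nX_2\le\mu_2<0$ we get $\ell_2\ge0$. From $0<\mu_3<X_3$ we get
$$\ell_3\ge\tfrac12\big(\chi(a_3)+\chi(b_3)\big).$$
So assume that $\ell_1<0$. By (b), $\eta_1<0$ and $F:=\log(a_1/b_1)>F_0$. By (15), $\ell_1\ge-|\mu_1|F$.

Let $E=\max\{|\log a_3|,|\log b_3|\}$. The constants below do not depend on $h$ or on the deviation. Shares sum to one, so
$$-X_k<\eta_k<1/\theta-X_k=(X_k+Ny_k)/n .$$
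In particular $b_3<4$ and $|\eta_3|\le2E$. Since $t_2=\beta_2S_2/(\mu_1\mu_2)>0$, (17) gives $t_2\eta_2\le F_1$ for small $h$.

The third row of $\beta\log(a/b)=A\eta$ gives $\tau d\cdot\eta=O(E+h)$. The first row then gives
$$F=c_1\tau\,d\cdot\eta+\tau\gamma^2\eta_1+t_2\eta_2+t_3\eta_3\le F_1+O(E+h).$$
As $F>F_0>F_1$, there is a constant $C>0$ with $E\ge CF$ for small $h$. Therefore
$$\ell_3\ge\tfrac12(1-e^{-E})E\ge\tfrac12(1-e^{-CF_0})CF .$$
Since $\beta_3\to\infty$, we obtain $\beta_3\ell_3\ge|\mu_1|F$ for small $h$. Thus $X$ is a symmetric CNE.

*Step (iv): Uniqueness.* Suppose that (7) has a second solution $(\tilde X,\tilde\mu)$ along a sequence $h\to0$. Tildes mark values at this solution, and $\Delta$ marks their differences from the values at $(X,\mu)$.

Let $G(X,\mu)=q(X,\mu)+\log\frac X{1-X}$, and note that $\partial G/\partial X>0$ when $\mu<1$. With $\sigma=2\tau R\cdot\Delta X$ and $\nu=\tau c\cdot\Delta\mu$, equations (7) and (18) give
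$$\Delta G=-\sigma r,\qquad \beta\Delta f=\nu d+L^T\Delta\mu .\tag{19}$$
Multiplying the first two rows of the second equation by $\Delta\mu_1$ and $\Delta\mu_2$ and adding gives
$$\sum_{k=1}^2\beta_k\Delta\mu_k\Delta f_k\ge-O\big((|\nu|+|\Delta\mu_3|)(|\Delta\mu_1|+|\Delta\mu_2|)\big).\tag{20}$$

*Bounds.* On each side $\tilde\mu_k\tilde f_k\le n\tilde q_k\tilde\mu_k-\tilde\mu_k^2$, and $\tilde q_k\tilde\mu_k>0$ only if $0<\tilde\mu_k<\tilde X_k$. In that case, for $k=1,2$,
$$\tilde q_k\tilde\mu_k\le\tilde q_k\tilde X_k\le|\tilde G_k|+1=O(1+|\sigma|).$$
On side 3 we have $\tilde\mu_3\tilde f_3\le3|\tilde\mu_3|$. Indeed, if $\tilde X_3\le\frac34$ and $\tilde\mu_3>0$, then $n\tilde q_3\le3$. If $\tilde X_3>\frac34$, then $\sigma$ is negative of order $1/h$, and (19) forces $\tilde q_3<0$.

The identity $\tau(R\cdot\tilde\mu)^2=\tilde\mu^TA\tilde\mu=\tilde\mu\cdot\beta\tilde f$ now yields
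$$\tau(R\cdot\tilde\mu)^2+\tilde\mu_1^2+\beta_2\tilde\mu_2^2\le O(1+|\sigma|)+3\beta_3|\tilde\mu_3| .$$
Since $\beta_3|\tilde\mu_3|=O(|R\cdot\tilde\mu|+|\tilde\mu_1|+|\tilde\mu_2|)$, it follows that
$$\tilde\mu_1^2+\tilde\mu_2^2+(\beta_3\tilde\mu_3)^2=O(1+|\sigma|).\tag{21}$$

*Convergence on side 3.* As $\sigma=O(1/h)$, (21) gives $\tilde\mu_3\to0$. Suppose that $\Delta X_3$ stays away from zero along a subsequence. By monotonicity of $G$, $\Delta G_3$ eventually has the sign of $\Delta X_3$. But $\sigma$, and hence $\Delta G_3=\sigma|r_3|$, has the opposite sign. So $\Delta X_3\to0$.

Now (19) gives $\sigma\to0$, and (21) shows that $\tilde\mu$ is bounded. The third row of the second equation of (19) gives $\nu\to0$. Its other rows show that $\tilde f_1$ and $\tilde f_2$ are bounded.

*Convergence on sides $k=1,2$.* A subsequence with $\tilde X_k\to0$ would have $\tilde G_k\to-\infty$. One with $\tilde X_k\to1$ would have $\tilde q_k\to-\infty$, and so $\tilde f_k\to-\infty$. Both are impossible. Every limit point of $(\tilde X_k,\tilde\mu_k)$ therefore lies on the level curve $G=G_k$ through $(X_k,\mu_k)$. Parametrized by its first coordinate $Z\in(0,1)$, this curve has
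$$q=G_k-\log\frac Z{1-Z},\qquad \mu=Z-N(1-Z)q,\qquad f=\Big(n+\frac{N(1-Z)}Z\Big)q-1 .$$
The interval on which $q\ge0$ contains $X_k$, and there $d\mu/dZ>0>df/dZ$. Where $q<0$, we have $\mu>0>\mu_k$ and $f<0<f_k$. Hence $(\mu-\mu_k)(f-f_k)<0$ whenever $Z\ne X_k$. Passing to the limit in (20) shows that $\Delta X\to0$ and $\Delta\mu\to0$.

*Equality.* Let $\epsilon=|\Delta\mu_1|+|\Delta\mu_2|+|\sigma|+|\nu|$. By (19) and $\partial G/\partial X>0$, both $\Delta X_1$ and $\Delta X_2$ are $O(\epsilon)$. The definitions of $\sigma$ and $\nu$ then give $\Delta X_3,\Delta\mu_3=O(h\epsilon)$. The third rows of (19) give $\sigma,\nu=O(h\epsilon)$.

For $k=1,2$, the pair $(G,\mu)$ is a local coordinate system near $(X_k,\mu_k)$. The slopes found above give $\Delta f_k=-C_k\Delta\mu_k+o(\epsilon)$ with constants $C_k>0$. By (20), $\Delta\mu_1$ and $\Delta\mu_2$ are $o(\epsilon)$. Thus $\epsilon=o(\epsilon)$, so $\epsilon=0$ for small $h$, and the two solutions coincide. ∎

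**Proof of Proposition 4.2.** Fix $N$. For small $\epsilon\in(0,\frac12)$ and $y_2\in(0,1/N)$, take the seed
$$X_1=\tfrac12,\quad\delta_1=\frac{\epsilon\theta}{16},\quad\mu_1=-\frac{(1+\epsilon)n}2,\qquad X_2=1-y_2,\quad\delta_2=\frac{y_2}2,\quad\mu_2=-\tfrac12 .$$
By (6),
$$\ell_1\ge\frac n2\big[\kappa(b)-\epsilon(\psi(b)-\psi(a))\big].$$
For $b\ge\frac12$ we have $\psi(b)\le2\kappa(b)$, as a comparison of second derivatives shows. For $b<\frac12$ we have $\kappa(b)>\kappa(\frac12)>\frac17$. With (15), this proves condition (b) for $F_0=1/(7\epsilon)$.

Since $w_1=-\epsilon\theta$ and $M'(\frac12)=8$, we have $r_1=\epsilon\theta/2+O(\epsilon^2)$. Also $S_1=O(1)$ and $\Lambda=O(\epsilon^{-2})$. So $F_1$ stays bounded as $\epsilon\to0$, uniformly in $y_2$. Fix $\epsilon$ so small that $r_1>0$ and (c) holds.

Finally let $y_2\to0$. Then $D_2=1/y_2+O(1)$, so $S_2\sim1/(4y_2)\to\infty$ while $|r_2|\delta_2$ stays bounded. Hence (a) holds for small $y_2$, and Lemma A.1 applies. ∎

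**Preliminary result for the proof of Proposition 5.1.**

**Lemma A.2 (The constant $c_0$).** *The minimum in (10) is attained, every minimizer has $X>\frac12$, and $c_0>15$.*

**Proof.** Write $s=X/(1-X)$ and $us=X'/(1-X')$, where $u>1$. The ratio in (10) equals
$$J(s,u)=\frac{(1+s)(1+us)(\log u+us)}{s^2(u-1)}\ge\frac{u^2+u^2s+s^{-2}\log u}{u-1}.$$
Its sublevel sets are therefore compact, and the minimum is attained. The first-order condition in $\log s$, and its difference from the one in $\log u$, give
$$\frac1{1+s}+\frac1{1+us}+\frac{\log u}{\log u+us}=1,\qquad X=\frac{u-2}{u-1}+\frac1{\log u+us}.$$
If $u\ge3$, the second equation gives $X>\frac12$. If $u<3$, the bound $\log u\ge2(u-1)/(u+1)$ gives $(u+3)\log u>u(u-1)$. Equivalently,
$$\frac1{1+u}+\frac{\log u}{\log u+u}>\frac12 .$$
The first equation then forces $s>1$, that is, $X>\frac12$.

By the AM–GM inequality,
$$1+s\ge2s^{1/2},\qquad 1+us\ge4(us/3)^{3/4},\qquad \log u+us\ge4(\log u)^{1/4}(us/3)^{3/4}.$$
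With $t=1/u$ and the same bound on $\log u$, we get
$$J^4\ge\frac{32^4}{3^6}\cdot\frac{2}{t^2(1-t)^3+t^3(1-t)^3}\ge\frac{32^4}{3^6}\cdot\frac2{108/3125+1/64}>15^4 .\qquad∎$$

**Proof of Proposition 5.1.** *Step (i): The upper bound.* Proposition 4.2 gives $\omega_N>0$. For the upper bound, put
$$\vartheta=1-\frac1{2N},\qquad s_\pm=\sqrt\vartheta\pm\sqrt{\vartheta-1/N},\qquad \alpha=\frac{s_-^2}{2\theta c_0}\in(0,1).$$
The numbers $s_\pm$ are the roots of $s^2-2\sqrt\vartheta\,s+1/N$. Since $s_-s_+=1/N$, the middle bound in (11) equals $2\alpha/s_+^2$.

Suppose that a regular market has $\delta\ge0$, $\delta\neq0$ and $1-X_k^C>2\alpha/s_+^2$ for all $k$. By (2), $\Gamma'=\Gamma+4\beta/N$ is positive semidefinite. Using (9) and $\mu^T\Gamma\mu=2\mu\cdot\beta f$, we obtain
$$0\le(\delta+\alpha\mu)^T\Gamma'(\delta+\alpha\mu)+\alpha(1-\alpha)\mu^T\Gamma'\mu=-\sum_k\beta_kQ_k.\tag{22}$$
Here, dropping the index $k$ and writing $H=D-4\delta/N$,
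$$Q=\delta\Big(\frac{\theta X}y+H\Big)+\mu\Big(\frac\delta{Ny}+2\alpha H\Big)+2\alpha\mu^2\Big(\frac1{Xy}-\frac2N\Big).$$
Since $Xy\le\frac14$, the coefficient of $\mu^2$ is at least $2\alpha\vartheta/(Xy)$. In particular $Q\ge0$ on a side with $\delta=0$. We show that $Q>0$ on a side with $\delta>0$, which contradicts (22).

Let
$$\rho=\frac{XyH}\delta,\qquad s=\sqrt{2\alpha\big(\rho+\theta X^2/\delta\big)} .$$
Since $D\ge4\delta$, we have $H\ge\theta D>0$. By the discriminant test in $\mu$, it suffices to prove that
$$X/N+2\alpha\rho<2\sqrt\vartheta\,s .\tag{23}$$
From $H\ge\theta D$ and (10) we get $s^2\ge2\alpha\theta c_0X^2$, that is, $s\ge Xs_-$.

Suppose first that $s\le s_+$. The convex function $s\mapsto s^2-2\sqrt\vartheta\,s+X/N$ is nonpositive at $Xs_-$ and at $s_+$, and hence between them. Since $2\alpha\rho<s^2$, (23) follows.

Suppose next that $s>s_+$, and write $y^C=y-\delta$. The inequality $\log(1+t)\le t$ gives $D/\delta\le1/X+1/y^C+1/(yy^C)$. Hence
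$$\rho\le\frac{y^2+Xy+X}{y^C}=\frac1{y^C}<\frac{s_+^2}{2\alpha}.$$
The left side of (23) is then less than $1/N+s_+^2=2\sqrt\vartheta\,s_+$, so (23) holds again.

The bound in (11) decreases in $N$. At $N=2$ it equals $2/\big(c_0(2+\sqrt3)^2\big)$, which is less than $1/100$ by Lemma A.2. This proves part (i), and also that $\limsup N^2\omega_N\le1/(16c_0)$.

*Step (ii): A matching seed.* Fix $0<\omega<1/(16c_0)$. We apply Lemma A.1 for all large $N$. Let $(X_1,X_1+\delta_1)$ be a minimizer in (10), and put
$$K=D_1+\frac{X_1}{y_1}=\frac{c_0X_1\delta_1}{y_1},\qquad \mu_1=-2Ny_1K,$$
$$y_2=N^{-3/2},\qquad \delta_2=y_2-\omega N^{-2},\qquad \mu_2=-\tfrac12X_2y_2D_2 .$$
As $N\to\infty$,
$$r_1\to K,\quad |S_1|\sim4c_0N^2K\delta_1,\quad D_2\sim\frac{N^2}\omega,\quad \mu_2\sim-\frac{\sqrt N}{2\omega},\quad S_2\sim\frac{y_2D_2^2}4,\quad |r_2|\delta_2\sim y_2D_2 .$$
Therefore
$$\frac{r_1\delta_1S_2}{|S_1||r_2|\delta_2}\to\frac1{16c_0\omega}>1,$$
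and condition (a) holds for large $N$. Since $\Lambda=O(N^2)$, we have $F_1=O(N^{-1/2})$. It remains to prove (b), for all large $N$, with some $F_0>0$ independent of $N$. Condition (c) then follows.

*Step (iii): Condition (b).* We drop the index 1. If no such $F_0$ exists, there is a sequence $N\to\infty$ of admissible pairs with $\ell<0$ along which one of two alternatives holds throughout. Either $b\ge1$, or $b<1$ and $\limsup\log(a/b)\le0$.

Admissibility means $\theta Xb+ya<1$. So we may assume that $(a,b)\to(\bar a,\bar b)$, where $X\bar b+y\bar a\le1$. Put $\zeta=\xi/N=-\theta X(b-1)-y(a-1)$. Taylor's theorem gives $X\kappa(1+\xi/X)\ge\xi^2/(2+2|\xi|)$, so
$$\frac\ell N\ge y\chi(a)+\theta X\chi(b)+\frac{\zeta^2}{2(1/N+|\zeta|)}-2yK\big(\psi(b)-\psi(a)\big).\tag{24}$$
By Lemma A.2, $\theta X\ge y$ for large $N$.

If $(\bar a,\bar b)\ne(1,1)$, the sum of the first two terms of (24) is bounded away from zero. Also $\limsup\,(\psi(b)-\psi(a))\le0$. For $b<1$ this follows from (15). For $b\ge1$ it follows from $0\le\bar b-1\le1-\bar a$ and
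$$\psi(\bar b)\le\tfrac12(\bar b-1)^2\le\tfrac12(1-\bar a)^2\le\psi(\bar a),$$
where $\psi(0)=\infty$. Hence $\ell>0$ eventually.

If $(\bar a,\bar b)=(1,1)$, then $\zeta\to0$ and $|b-1|\le|a-1|+|\zeta|/y$. Since $\psi(t)\sim(t-1)^2/2$ near 1, there is a constant $C$ such that eventually
$$2yK\big(\psi(b)-\psi(a)\big)\le\tfrac y2(a-1)^2+C\zeta^2 .$$
The first and third terms of (24) eventually dominate the right side, so $\ell\ge0$.

Both cases contradict $\ell<0$. For every large $N$, Lemma A.1 therefore gives a three-sided market with all the properties in Proposition 4.2 and with $\min_k(1-X_k^C)=\omega/N^2$. Letting $\omega$ increase to $1/(16c_0)$ proves part (ii). ∎
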